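# Matching the Best Alphabet Decomposition in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give worst case redundancy bounds with respect to decomposed tree-sources whose alphabet decomposition is unknown. The bound of Begleiter and El-Yaniv for the DECO algorithm depends on the decomposition handed to the algorithm, and a poor choice can cost a factor proportional to the alphabet size. We remove this dependence in polynomial time. Our two-pass compressor attains their bound for all decompositions at once, up to a term that is $o(\log n)$ per parameter when the alphabet size and the depth are $n^{o(1)}$. Our sequential predictor has redundancy $O(d\log(2+n/d))$ with respect to every decomposed source with $d$ parameters, for every length $n$ and every alphabet. We also show that the leading coefficient of the compressor is optimal, and that Huffman decompositions do suffer the loss that we avoid.

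## 1. Introduction

Log-loss prediction and lossless compression both pay about $\frac12\log n$ bits for each parameter learned from a sequence of length $n$. Over a large alphabet this cost is substantial. The *context tree weighting* (CTW) method of Willems et al. (1995) adapts to the unknown contexts of a source, but over $k$ symbols it learns $k-1$ parameters in every context.

Alphabet decomposition (Tjalkens et al., 1994; Volf, 2002) can be much cheaper. The DECO algorithm arranges the symbols in a binary tree and predicts each binary decision with its own CTW, so a decision that ignores the context is learned only once. Begleiter and El-Yaniv (2006, Theorem 19) bounded its redundancy by the parameter cost of the source *after the source is rewritten on the algorithm's tree*. This rewriting can multiply the number of parameters by a factor of order $k$. They asked whether the bound can be optimized over the decompositions. Trying all $(2k-3)!!$ trees does so, and the difficulty is to do it efficiently.

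We give two polynomial-time algorithms whose guarantees refer to the source's own decomposition. Consider any decomposed source of depth at most $D$ with $d$ parameters. Let $\bar R\le\frac d2\log(1+n)$ be the main term of the DECO bound when DECO is told the source's tree.

- A two-pass compressor has redundancy at most $\bar R+O(d\eta)$ (Theorem 11), where
$$\eta=\log(kD)+\sqrt{\log k\,\log n}+\frac{\log n}{\log\log n}.\tag{1}$$
Note that $\eta=o(\log n)$ whenever $\log(kD)=o(\log n)$.
- A sequential predictor has redundancy $O(d\log(2+n/d))$ for all $n$, $k$ and $D$ (Theorem 7).

No method can improve on the coefficient $d/2$ (Theorem 12). Multi-alphabet CTW, Huffman-DECO and DECO with any fixed tree can each have redundancy of order $kd\log n$ (Theorem 13).

Neither of our algorithms outputs a decomposition tree. We obtain the sharp coefficient only for the compressor, which, like Huffman-DECO, reads the sequence before coding it.

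We use the following conventions. The alphabet $\Sigma$ has $k\ge2$ symbols, $D\geq 1$, and an initial context of length $D$ is fixed. The *redundancy* of an algorithm on $\mathbf x=x_1\cdots x_n$ with respect to a source $P$ is $\log P(\mathbf x)-\log P_{\rm ALG}(\mathbf x)$, with $\log=\log_2$. For a compressor, the codeword length replaces $-\log P_{\rm ALG}(\mathbf x)$, and the decoder knows $n$. All constants hidden by $O(\cdot)$ are absolute. Running time counts operations on real numbers. Squares and square roots of vectors are taken entrywise, $\mathbf e_\sigma$ is a standard basis vector, and $M(A)=\sum_{\sigma\in A}M(\sigma)$.

## 2. Preliminaries

This section recalls the sources and the known bounds, and then isolates the linear structure that both algorithms exploit. Earlier work is discussed in Section 7.

### 2.1 Tree Sources and Decomposed Sources

A *tree-source* consists of a full $k$-ary suffix tree $\mathcal S$ of depth at most $D$ and a distribution $z_s$ over $\Sigma$ for each of its $|\mathcal S|$ leaves. The children of a context $u$ are the contexts $\sigma u$. Each symbol is drawn from $z_s$, where $s$ is the leaf that is a suffix of the past. We write $N_u(\sigma)$ for the number of times $\sigma$ follows $u$ in $\mathbf x$.

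A *decomposition tree* $T$ is a full binary tree with leaf set $\Sigma$. For a node $v$, let $\Sigma_v$ be the set of leaves below $v$, and let $0_v$ be the set of leaves below its left child.

A *decomposed source* $\mathcal T$ on $T$ gives each internal node $v$ its own full $k$-ary suffix tree $\mathcal S_v$ of depth at most $D$. Each leaf of $\mathcal S_v$ holds a probability of turning left at $v$. A symbol is generated by walking down $T$ with these probabilities. Put $n_{v,u}=N_u(\Sigma_v)$ and $n_v=n_{v,\epsilon}$, where $\epsilon$ is the empty context. Define
$$d=\sum_v|\mathcal S_v|,\qquad \bar R(\mathbf x,\mathcal T)=\sum_v\frac{|\mathcal S_v|}{2}\log\Big(1+\frac{n_v}{|\mathcal S_v|}\Big).$$

### 2.2 Known Bounds

We use two results from Begleiter and El-Yaniv (2006).

- Their Theorem 19 bounds the redundancy of DECO, run with $T$, with respect to any decomposed source on the same $T$. That bound lies between $\bar R$ and $\bar R+3d$.
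- Their Theorem 9, due to Willems et al., shows that multi-alphabet CTW has redundancy $O(k|\mathcal S|\log n)$ with respect to any tree-source, for $n\ge2$.

### 2.3 The Linear Structure of a Decomposed Source

The *joint tree* $\mathcal S$ of $\mathcal T$ is the suffix tree whose internal nodes are $\epsilon$ and the internal nodes of all the $\mathcal S_v$. Thus $\mathcal T$ is a tree-source on $\mathcal S$.

Fix an internal node $u$ of $\mathcal S$. Call $v$ *active* at $u$ if $u$ is an internal node of $\mathcal S_v$, and let $a_u$ be the number of active nodes. An inactive $v$ turns left with a single probability $q_v$ in all contexts below $u$. Define
$$\mathcal L_u=\{M\in\mathbb R^\Sigma:\ M(0_v)=q_vM(\Sigma_v)\text{ for every inactive }v\}.$$
This linear space contains $z_s$ for every leaf $s$ below $u$. Let $\rho_u$ be $2a_u+1$ plus the number of internal children of $u$, so that $\rho_u\le3k$.

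**Lemma 1** *(a) The alphabet splits into at most $2a_u+1$ cells such that, on each cell, all vectors of $\mathcal L_u$ are multiples of one nonnegative vector. (b) $k\sum_u\rho_u\le8d$ and $|\mathcal S|\le 2d$.*

**Proof** For a symbol $\sigma$, take its lowest active ancestor, and let $w$ be the child of that ancestor on the way to $\sigma$. If there is no active ancestor, let $w$ be the root. For $M\in\mathcal L_u$, the entry $M(\sigma)$ equals $M(\Sigma_w)$ times a fixed product of factors $q_v$ and $1-q_v$. Grouping the symbols by $w$ proves (a).

The tree $\mathcal S_v$ has $(|\mathcal S_v|-1)/(k-1)$ internal nodes, so $1+\sum_ua_u=d/(k-1)$. This quantity also bounds the number of internal nodes of $\mathcal S$. Hence $\sum_u\rho_u\le4d/(k-1)$ and $|\mathcal S|\le1+d$. ∎

**Definition 2** *Consider any tree-source whose root is internal. For an internal node $u$, let $r_u\in\{1,\dots,k\}$ be the number of its internal children plus the dimension of the span of $\{\sqrt{z_s}: s\text{ a leaf child of }u\}$. The rank complexity of the source is $\kappa=k\sum_ur_u$.*

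By Lemma 1, a decomposed source has $r_u\le\rho_u$, and therefore $\kappa\le8d$.

## 3. A Low-Rank Estimator

We first treat the $k$ children of one context, which we call *rows*. In each round a row $s$ is announced, a prediction is made, and a symbol $x$ is revealed. Both $s$ and $x$ are arbitrary.

Fix $r\in\{1,\dots,k\}$, and put $\gamma=100r$ and $\beta=100k$. Let $\mathcal K$ be the convex set of tuples $w=(W,\psi_1,\dots,\psi_k)$, with $W$ a symmetric $k\times k$ matrix, such that
$$0\prec W\prec\mathbf I,\qquad \operatorname{tr}W\le r,\qquad\psi_s\ge0,\qquad\psi_s^\top W^{-1}\psi_s<1 .$$
In particular $\|\psi_s\|<1$. Define
$$\Omega(w)=-\beta\ln\det(\mathbf I-W)-\gamma\ln\det W-\gamma\sum_s\ln(1-\psi_s^\top W^{-1}\psi_s).$$
Each term is nonnegative and convex, and the sublevel sets of $\Omega$ in $\mathcal K$ are compact.

> **Algorithm 1.** Keep an affine *score* $G_s$ on $\mathbb R^\Sigma$ for each row, starting from a given $G^0_s$. Write $G(w)=\sum_sG_s(\psi_s)$. In a round with row $s$:
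>
> 1. Find $w\in\mathcal K$ that attains $\Phi=\max_{\mathcal K}(G-\Omega)$.
> 2. Put $\varepsilon=1-\|\psi_s\|^2$ and $\Gamma=\varepsilon\,(W/\gamma+\mathbf I/\beta)$.
> 3. Predict $\phi^2$, where $\phi$ is the positive unit vector with $\phi(\sigma)^2\propto\psi_s(\sigma)^2+8\Gamma_{\sigma\sigma}$.
> 4. On seeing $x$, add $2a(x)/\phi(x)-\langle a,\phi\rangle-1$ to $G_s(a)$.

For vectors in the unit ball, write
$$h(a,b)=1-\langle a,b\rangle=\tfrac12\big(\|a-b\|^2+1-\|a\|^2+1-\|b\|^2\big).$$
Then $\|a-b\|^2\le2h(a,b)$ and $h(a,c)\le2h(a,b)+2h(b,c)$. Since $\ln t\le t-1$, for $a\geq0$ in the unit ball the increment in step 4 is at least
$$\ln\frac{a(x)^2}{\phi(x)^2}+h(a,\phi).\tag{2}$$
Thus the growth of the scores bounds the redundancy.

Let $\mathrm{Br}(X',X)=\sum_i(\mu_i-1-\ln\mu_i)$, where the $\mu_i$ are the eigenvalues of $X^{-1}X'$. This is the Bregman divergence of $-\ln\det$.

**Lemma 3** *Let $X,X'\succ0$, $\tau>0$ and $q=(a^\top Xa)(b^\top Xb)\le\tau^2/4$. Then $a^\top(X'-X)b\le\tau\,\mathrm{Br}(X',X)+q/\tau$.*

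**Proof** The left side is at most $\sqrt q\max_i|\mu_i-1|$. For $|t|\le\frac12$, the minimum over $\mu>0$ of $(1-t)(\mu-1)-\ln\mu$ is $t+\ln(1-t)\ge-t^2$. Apply this to the extreme eigenvalue with $t=\pm\sqrt q/\tau$. ∎

**Lemma 4** *The value $\Phi$ never increases.*

**Proof** Consider one round. Put $\psi=\psi_s$, $f=2\mathbf e_x/\phi(x)-\phi$, and
$$X=\begin{pmatrix}W&\psi\\ \psi^\top&1\end{pmatrix},\qquad Y=\mathbf I-W .$$
Let $\psi',X',Y'$ be the same objects for another point $w'\in\mathcal K$. The function $\Omega$ is $-\gamma\ln\det X-\beta\ln\det Y$ plus the convex terms of the other rows. By first-order optimality of $w$, the old objective at $w'$ is at most
$$\Phi-\gamma\,\mathrm{Br}(X',X)-\beta\,\mathrm{Br}(Y',Y).$$
The update adds $\langle f,\psi'\rangle-1$ to it.

With $a=(f,0)$ and $b=(-\psi,1)$, direct multiplication gives
$$\langle f,\psi'-\psi\rangle=a^\top(X'-X)b-f^\top(Y'-Y)\psi,\qquad b^\top Xb+\psi^\top Y\psi=\varepsilon .$$
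Apply Lemma 3 to the two terms of the first identity, with $\tau=\gamma$ and $\tau=\beta$. By the second identity, the two values of $q/\tau$ sum to at most $f^\top\Gamma f$. Hence, provided that $f^\top\Gamma f\le25$,
$$\Phi_{\rm new}-\Phi\le\langle f,\psi\rangle-1+f^\top\Gamma f.\tag{3}$$

Let $\alpha=8\operatorname{tr}\Gamma\le0.16\,\varepsilon$ and $\zeta=\sqrt{\|\psi\|^2+\alpha}$. Then $1-\zeta^2\ge5\alpha$. With $t=8\Gamma_{xx}/(\zeta\phi(x))^2\in[0,1]$, we have
$$f^\top\Gamma f\le\frac{8\Gamma_{xx}}{\phi(x)^2}+2\operatorname{tr}\Gamma=\zeta^2t+\frac\alpha4\le2,$$
so (3) applies. Moreover,
$$\frac{2\psi(x)}{\phi(x)}=2\zeta\sqrt{1-t}\le2\zeta-\zeta t,\qquad\langle\psi,\phi\rangle\ge\frac{\|\psi\|^2}\zeta=\zeta-\frac\alpha\zeta .$$
The right side of (3) is therefore at most $\alpha/\zeta+\alpha/4-(1-\zeta)$. If $\zeta\ge\frac12$, this is nonpositive because $1-\zeta\ge\frac52\alpha$. If $\zeta<\frac12$, it is negative because $\alpha/\zeta\le\sqrt\alpha\le0.4$ and $\alpha/4\le0.04$. ∎

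Appendix A shows that step 1 can be solved approximately in polynomial time, with a total increase of at most $1$ in $\Phi$. We allow for this increase from now on.

**Lemma 5** *Let $\psi_1,\dots,\psi_k\ge0$ have norm at most one and span a space of dimension at most $r$. Let $\Pi$ be the orthogonal projection onto this space, and put $w^\circ=(\Pi,\psi_1,\dots,\psi_k)$. Let $w_{\rm in}$ be the initial maximizer in step 1, and put $w_\delta=(1-\delta)w^\circ+\delta w_{\rm in}$ for $0<\delta\le\frac12$. Then at all times*
$$G(w_\delta)\le G^0(w_{\rm in})+300\,rk\ln(1/\delta)+1 .$$

**Proof** The point $w_\delta$ lies in $\mathcal K$. By Lemma 4, it suffices to show that $\Omega(w_\delta)-\Omega(w_{\rm in})\le300\,rk\ln(1/\delta)$.

At $w_\delta$, the matrix $W$ and the block matrix $X$ of every row dominate $\delta$ times their values at $w_{\rm in}$. The same holds for the Schur complements $1-\psi_s^\top W^{-1}\psi_s$. So the terms with weight $\gamma$ grow by at most $2\gamma k\ln(1/\delta)$.

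Let $Y\preceq\mathbf I$ be the value of $\mathbf I-W$ at $w_{\rm in}$. In passing to $w_\delta$, its determinant is multiplied by
$$\det\big(\delta\mathbf I+(1-\delta)Y^{-1/2}(\mathbf I-\Pi)Y^{-1/2}\big).$$
All eigenvalues here are at least $\delta$. At least $k-r$ of them are at least one, since $(\mathbf I-\Pi)Y^{-1}(\mathbf I-\Pi)\succeq\mathbf I-\Pi$. So the term with weight $\beta$ grows by at most $\beta r\ln(1/\delta)$. ∎

## 4. Redundancy Bounds for Sequential Prediction

Lemma 5 controls a sum over all rows. A predictor does not know which children are leaves of the source, so it needs a guarantee for every *subset* of rows. Gains on the other rows must not hide losses on that subset.

A *sub-predictor* is a positive function $Q$ on sequences with $Q(\epsilon)=1$ and $\sum_\sigma Q(\mathbf x\sigma)\le Q(\mathbf x)$. Mixtures of sub-predictors are sub-predictors. Normalizing the next-symbol ratios gives a predictor that assigns at least $Q(\mathbf x)$ to every $\mathbf x$.

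Fix $0<\delta\le\frac12$, and put $L=\ln(4/\delta)$ and $\mathcal B=\{a\ge0:\|a\|\le1-\delta\}$. Run Algorithm 1 with $G^0=0$. A row *retires* as soon as $\max_{\mathcal B}G_s\le-14kL$, and its later rounds are withheld from the algorithm.

Fix a row $s$. Let $x_i$ and $\phi_i$ be the symbols and the vectors of its rounds before retirement. Define $A=\prod_i\phi_i(x_i)^2$ and
$$F=\sum_a\pi(a)\prod_i p_{i,a}(x_i)\,e^{1-p_{i,a}(\Sigma)},\qquad p_{i,a}(\sigma)=\phi_i(\sigma)^2e^{1-a(\sigma)/\phi_i(\sigma)} .$$
Under the prior $\pi$ the coordinates of $a$ are independent. Each takes the value $j\delta/\sqrt k\in[0,1]$, for integer $j$, with probability proportional to $(1-\delta)^j$.

Since $te^{1-t}\le1$, the function $F$ is a sub-predictor. The sum over $a$ factors over the symbols, so $F$ can be updated in time polynomial in $k$ and $1/\delta$. Let $Q_s$ be $\frac12(A+F)$ times the add-one (Laplace) probability of the withheld symbols of the row.

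**Lemma 6** *Let $U$ be a set of rows with distributions $z_s$, and suppose that $\dim\operatorname{span}\{\sqrt{z_s}:s\in U\}+k-|U|\le r$. If row $s$ has $m_s$ symbols, with probability $P_s$ under $z_s$, then*
$$\sum_{s\in U}\ln\frac{P_s}{Q_s}\le O(rkL)+3\delta\sum_{s\in U}m_s .$$

**Proof** For $s\in U$ put $\psi_s=(1-\delta)\sqrt{z_s}$. We first show that
$$\ln\frac{(1-\delta)^{2m_s}P_s}{Q_s}\le G_s(\psi_s)+\ln2.\tag{4}$$
If the row has not retired, this follows from (2). Otherwise, put
$$Z=\sum_i\Big(1-\frac{\psi_s(x_i)}{\phi_i(x_i)}\Big),\qquad E=\sum_ih(\psi_s,\phi_i).$$
Then $G_s(\psi_s)=E-2Z\le-14kL$, so $Z\ge7kL$.

Round $\psi_s$ down to a grid point $a$. Its indices $j$ sum to at most $k/\delta$, so $\pi(a)\ge\delta^k(1-\delta)^{k/\delta}\ge e^{-kL}$. Also $\|a-\psi_s\|\le\delta\le h(\psi_s,\phi_i)$, so $h(a,\phi_i)\le2h(\psi_s,\phi_i)$. The inequality $e^t\le1+t+t^2$ for $t\le1$ gives
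$$p_{i,a}(\Sigma)-1\le h(a,\phi_i)+\|a-\phi_i\|^2\le6h(\psi_s,\phi_i).$$
Hence $\ln(F/A)\ge Z-6E-kL\ge6kL-6E$, and
$$\ln\max(A,F)\ge\tfrac56\ln A+\tfrac16\ln F\ge\ln A+kL-E .$$
Together with (2), this gives
$$\ln\prod_i\psi_s(x_i)^2-\ln\max(A,F)\le G_s(\psi_s)-kL.$$
On $m$ withheld symbols, the add-one rule loses at most a factor $\binom{m+k-1}{k-1}\le\delta^{-k}(1-\delta)^{-m}$ to $z_s$. This proves (4).

For $s\notin U$, let $\psi_s$ maximize $G_s$ over $\mathcal B$. One round lowers a score on $\mathcal B$ by at most $2$, so $G_s(\psi_s)\ge-14kL-2$. There are at most $r$ such rows, and all $k$ vectors $\psi_s$ together span at most $r$ dimensions.

Since $G^0=0$, the vector components of $w_{\rm in}$ vanish. Lemma 5, applied to the vectors $\psi_s/(1-\delta)$, therefore gives
$$\sum_{s\in U}G_s(\psi_s)\le300\,rkL+1+r(14kL+2).$$
Sum (4) over $U$ and use $-2\ln(1-\delta)\le3\delta$. ∎

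**Theorem 7** *There is a sequential predictor that is given only $\Sigma$ and $D$, spends time polynomial in $k$, $D$ and $t$ on the $t$-th symbol, and has the following guarantee. On every sequence of every length $n$, its redundancy is $O(\kappa\log(2+n/\kappa))$ with respect to every tree-source of rank complexity $\kappa$. In particular, its redundancy with respect to every decomposed source is*
$$O\big(d\log(2+n/d)\big).$$

**Proof** First fix $\delta$. At each context $u$ with $|u|<D$, run the construction above for every $r$, and call its outputs $Q^r_{\sigma u}$. Define
$$V_u=\frac1k\sum_{r=1}^k\ \prod_{\sigma\in\Sigma}\frac{Q^r_{\sigma u}+V_{\sigma u}}2 .$$
At depth $D$, let $V_u$ be the add-one probability of the symbols that follow $u$. A new symbol changes at most one factor of each product. So $V_\epsilon$ is a sub-predictor, and only one path of contexts needs updating.

At each internal node $u$ of the source, keep only the term $r=r_u$. In that term, keep $Q^r_{\sigma u}$ for leaf children and $V_{\sigma u}$ for internal children. This costs $k+\log k$ bits per node. Each symbol belongs to exactly one leaf, so Lemma 6 bounds the redundancy of $V_\epsilon$ by
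$$O\big(\kappa\log(4/\delta)+\delta n\big).\tag{5}$$

To remove $\delta$, put $\delta_i=2^{-2^i}$, $t_0=0$ and $t_{i+1}=1/\delta_i$. Define a sub-predictor $H_i$ as follows. For each $l<i$, it handles positions $t_l+1,\dots,t_{l+1}$ with a fresh copy of $V_\epsilon$ that uses $\delta_l$. It handles all later positions with a fresh copy that uses $\delta_i$. By (5), its redundancy is $O(\kappa2^i+\delta_in)$.

Our predictor is the normalization of $\sum_{i\ge0}2^{-i-1}H_i$. The least $i$ with $1/\delta_i\ge2+n/\kappa$ satisfies $2^i\le2\log(2+n/\kappa)$, which gives the first bound. The second follows from $\kappa\le8d$, since the first increases with $\kappa$.

All $H_i$ with $t_{i+1}\ge t$ agree up to time $t$. Hence only copies with $1/\delta_i\le2t^2$ have started by then, and the running time is polynomial. ∎

## 5. Redundancy Bounds for Lossless Compression

Algorithm 1 loses a constant factor on every bit of parameter precision that it learns. Our compressor therefore sends most of these bits in advance, as a *hint*, and leaves only the last few to the algorithm. A hint may be wrong by polynomially many standard deviations. This tolerance lets us code it at the optimal rate without finding the decomposition.

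### 5.1 Starting from a Hint

Suppose that only rows in a set $U$ are played. We are given a number $H\ge1$ and a vector $\hat y_s\ge0$ for each $s\in U$. Put $\hat\psi_s=\hat y_s/\|\hat y_s\|$, taking a fixed nonnegative unit vector if $\hat y_s=0$. Put $\nu_s=(\|\hat y_s\|+H)^2$ and $\Lambda=8H^2$. Start Algorithm 1 from
$$G^0_s(a)=-\nu_s\,h(\hat\psi_s,a)/\Lambda\quad(s\in U),\qquad G^0_s=0\quad(s\notin U).$$

Let row $s$ have count vector $N_s$ with total $m_s$. A unit vector $p$ *fits* the row if $\|\hat y_s-cp\|\le H$ for some $c\ge\sqrt{m_s}$.

**Lemma 8** *Let $z_s$, $s\in U$, be distributions whose square roots span at most $r$ dimensions. Suppose that $\sqrt{z_s}$ fits row $s$, and that so does $\sqrt{N_s/m_s}$ when $m_s>0$. Then the redundancy of Algorithm 1 with respect to these distributions is $O(rk\log(2H))$.*

**Proof** If $p$ fits row $s$, then $\nu_s\ge m_s$ and $\|\hat y_s\|\,\|\hat\psi_s-p\|\le2H$. Hence $\nu_sh(\hat\psi_s,p)\le\Lambda$.

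Apply Lemma 5 with $\psi_s=\sqrt{z_s}$ on $U$ and $\psi_s=0$ elsewhere. We have $G^0(w^\circ)\ge-k$ and $G^0(w_{\rm in})\le0$. Since $G^0$ is affine,
$$G(w_\delta)-G^0(w_\delta)\le300\,rk\ln(1/\delta)+k+1.\tag{6}$$
At time zero, Lemma 5 also gives
$$G^0(w^\circ)-G^0(w_{1/2})=G^0(w_{1/2})-G^0(w_{\rm in})=O(rk).$$
So the vector components $a_s$ of $w_{1/2}$ satisfy
$$\sum_{s\in U}\nu_sh(\hat\psi_s,a_s)=O(rk\Lambda).\tag{7}$$

For a tuple $w$ with vector components $\psi'_s$, let $\ell(w)=\sum_{s,\sigma}N_s(\sigma)\ln\psi'_s(\sigma)^2$. We may assume that $\ell(w^\circ)$ is finite.

Consider a nonempty row, drop its index, and put $p=\sqrt{N/m}$. Since $a\ge\psi/2$, each coordinate satisfies $\psi=(1+t)a$ with $|t|\le1$. In that coordinate,
$$p^2\ln(1+t)\le p^2t=(p-a)^2t+(2p-a)at\le(p-a)^2+(2p-a)(\psi-a).$$
Summed over the coordinates, the right side is at most $4h(p,a)+h(\psi,a)$. This in turn is at most $10\Lambda/\nu+10h(\hat\psi,a)$. Multiplying by $2m\le2\nu$ and using (7) gives $\ell(w^\circ)-\ell(w_{1/2})=O(rk\Lambda)$.

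The function $\ell$ is concave, and $w_\delta=(1-2\delta)w^\circ+2\delta w_{1/2}$. For $\delta=1/\Lambda$ we get $\ell(w^\circ)-\ell(w_\delta)=O(rk)$. By (2), $\ell(w_\delta)$ exceeds the algorithm's log-likelihood by at most the left side of (6). ∎

### 5.2 Coding the Hints

Assume in this subsection that $4\le n<k^k$, so that $\log\log n\le2\log k$. Put
$$g=\max\Big\{1,\Big\lfloor\min\Big(\tfrac14\log k,\sqrt{\log n/\log k}\Big)\Big\rfloor\Big\}.$$
With $\eta$ as in (1), we have
$$k^g\le k+n,\qquad4^gg^2=O(k),\qquad g\log k+\frac{\log n}g=O(\eta).\tag{8}$$

The *sketch* of a context $u$ is the integer vector $y_u=\lceil\theta_u\sqrt{N_u}\rceil$. Here $\theta_u\in[1,2)$ makes the largest entry of $\theta_u\sqrt{N_u}$ a power of two, and $\theta_u=1$ if $N_u=0$. All entries are at most $2\sqrt n$, and $y_s\le2y_u$ for every child $s$ of $u$.

The *direct description* of an entry $y$ gives the least power of two that is at least $y$, followed by the gap between the two. It takes $\log(1+\text{gap})+O(\log k)$ bits. For an entry that comes from a count $N$, this is at most $\frac12\log(1+N)+O(\log k)$.

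The next lemma lets us match the cost of the best partition into small sets without finding that partition.

**Lemma 9** *Consider a list of items, each consisting of a subset $I$ of a finite set $J$ and a cost for every $j\in I$. Suppose that some of the items partition $J$ at total cost $c$. In polynomial time one can find a sequence of at most $|J|$ items that covers $J$ and costs at most $c$, where each $j$ is charged only in the first item that contains it.*

**Proof** Let $c_i(j)$ be the cost of $j$ in item $i$. Minimize $\sum_i\xi_i\sum_{j\in I_i}c_i(j)$ subject to $\xi\ge0$ and $\sum_{i:\,j\in I_i}\xi_i=1$ for all $j$. Put $\bar c(j)=\sum_{i:\,j\in I_i}\xi_ic_i(j)$, so that $\sum_j\bar c(j)\le c$.

For any nonempty set $J'$ of uncovered elements,
$$\sum_i\xi_i\sum_{j\in I_i\cap J'}\big(c_i(j)-\bar c(j)\big)=0 .$$
Hence some item meets $J'$ and has a nonpositive inner sum. Append it and repeat. ∎

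Let $u$ be an internal node of the joint tree of a source $\mathcal T$. Call an integer $\lambda\ge1$ *adequate* at $u$ if the following holds for $s=u$ and for each child $s$ of $u$: there is a vector $\mu_s\ge0$ with $\mu_s^2\in\mathcal L_u$ and $\|y_s-\mu_s\|_\infty\le\lambda$.

**Lemma 10** *There is a polynomial-time code with the following properties. For any context $u$ and integer $\lambda\geq1$, a decoder that knows $y_u$ and $\lambda$ obtains, for each child $s$, a vector $\hat y_s\ge0$ with $\|\hat y_s-y_s\|_\infty\le8\lambda$. For every source $\mathcal T$ for which $\lambda$ is adequate at $u$, the code length is at most*
$$\sum_{s\text{ child of }u}\ \sum_{v\text{ active at }u}\tfrac12\log(1+n_{v,s})+O\big(k\rho_u(\eta+\log\lambda)\big).$$

**Proof** Steps 1 and 2 define the code, which does not depend on $\mathcal T$. Steps 3 to 5 bound its length.

*Step 1: representatives.* Scan the symbols in order of nonincreasing $y_u$. Attach $j$ to an existing representative $i$ if
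$$|y_s(j)y_u(i)-y_s(i)y_u(j)|\le8\lambda\,y_u(i)\quad\text{for every child }s.\tag{9}$$
If there is no such $i$, make $j$ a representative. The set $J$ of representatives and the attachments take $O(k\log k)$ bits.

We will send every $y_s$ exactly on $J$. For an attached $j$, the decoder uses $\hat y_s(j)=y_s(i)y_u(j)/y_u(i)$, or zero if $y_u(i)=0$. This has the required accuracy.

Since $\hat y_s(j)\le y_s(i)$, the largest entry of $y_s$ on $J$ is within $8\lambda$ of its largest entry on $\Sigma$. Denote the position of the former by $j_s$. Its direct description takes only $O(\log(k\lambda))$ bits.

Suppose that $\lambda$ is adequate and that $i$ and $j$ lie in one cell of Lemma 1. Then $\mu_s(j)\mu_u(i)=\mu_s(i)\mu_u(j)$, so the left side of (9) is at most $6\lambda y_u(i)+2\lambda^2$. It is also at most $2y_u(i)^2$. The first bound gives (9) when $y_u(i)\ge\lambda$, and the second gives it otherwise. Each cell therefore contains at most one representative, and $|J|\le\rho_u$.

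*Step 2: the code on $J$.* Send the children one after another. Let $B\subseteq J\setminus\{j\}$ be a set on which $y_s$ is already known.

An *interpolated description* of $y_s(j)$ from $B$ names $|B|$ reference vectors whose restrictions to $B$ are linearly independent. Each reference is either $y_{s'}^2$ for an earlier child $s'$, or $\mathbf e_b$ for some $b\in B$. Exactly one linear combination $p$ of the references agrees with $y_s^2$ on $B$. The description then gives the integer correction
$$y_s(j)-\big\lfloor\sqrt{\max(p(j),0)}\big\rfloor .$$
It takes $O(g\log k+\log(2+|\text{correction}|))$ bits when $|B|\le2g$.

For each child, form one item for every pair $B\subseteq I\subseteq J$ with $|I|\le2g$. An element of $B$ costs the length of its direct description. An element of $I\setminus B$ costs the length of its shortest interpolated description from $B$.

Apply Lemma 9. For each chosen item send $(I,B)$, then the unsent entries in $B$, and then the unsent entries in $I\setminus B$. Naming the items takes $O(|J|g\log k)$ bits per child. The running time is $k^{O(g)}$ times a polynomial in $\log n$, which is polynomial by (8). It remains to exhibit a cheap partition for every child.

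*Step 3: a partition and its bases.* Repeatedly cut from $T$ a lowest remaining subtree that contains at least $g$ representatives. Together with the remainder, this gives at most $1+|J|/g$ connected pieces. Each piece holds a set $I$ of at most $2g$ representatives.

Call $B\subseteq I$ a *basis* if the coordinates in $B$ form a maximal linearly independent subset of the coordinates in $I$, viewed as functionals on $\mathcal L_u$. For $j\in I\setminus B$ we then have
$$M(j)=\sum_{b\in B}c^B_{jb}M(b)\qquad\text{for all }M\in\mathcal L_u .$$

Fix a child $s$. If $y_s(j_s)<3\lambda$, use direct descriptions throughout, at $O(\log(k\lambda))$ bits each. We exclude such children from now on.

Put $\omega_s=y_s+\lambda$. We claim that each piece has a basis $B$, containing $j_s$ if $j_s\in I$, such that
$$|c^B_{jb}|\,\omega_s(b)\le8g\,\omega_s(j)\qquad\text{for all }j\in I\setminus B,\ b\in B.\tag{10}$$

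To see this, take a matrix whose columns are a linear basis of the projection of $\mathcal L_u$ onto $I$. Divide its row $j$ by $\omega_s(j)$. By Cramer's rule, $|c^B_{jb}|\omega_s(b)/\omega_s(j)$ is the factor by which the absolute minor on rows $B$ changes when $j$ replaces $b$. So (10) holds for any basis whose minor is at least $1/(8g)$ of the largest.

Start with a basis $B$ whose minor is largest. If $j=j_s$ lies in $I\setminus B$, then
$$\tfrac14\omega_s(j)^2\le\mu_s(j)^2=\sum_bc^B_{jb}\mu_s(b)^2\le\omega_s(j)\sum_b|c^B_{jb}|\,\omega_s(b).$$
Hence some exchange brings $j_s$ into the basis and keeps at least $1/(8g)$ of the minor. This proves the claim. The resulting pairs $(I,B)$ partition $J$.

*Step 4: direct descriptions.* For $M\in\mathcal L_u$ and $j\in I$, the entry $M(j)$ is a linear function of the mass of $M$ below the top of the piece and of the masses $M(0_v)$. Here $v$ ranges over the active nodes of the piece with $j\in\Sigma_v$.

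The functions indexed by $B$ are independent, so their coefficient matrix has a nonzero minor of order $|B|$. A nonzero term of this minor matches the elements of $B$ to distinct variables. Thus all but at most one $b\in B$ are matched to distinct active nodes $v$ with $b\in\Sigma_v$. Such an element costs at most $\frac12\log(1+n_{v,s})+O(\log k)$.

In the piece containing $j_s$, we may take the exceptional element to be $j_s$, which is cheap. Indeed, any other exceptional element has an entry no larger, and can be charged to the node of $j_s$. The other pieces have at most $|J|/g$ exceptional elements in total, each costing $O(\log n+\log k)$. By (8), all direct descriptions fit within the stated bound.

*Step 5: interpolated descriptions.* Fix a piece, a basis $B$ used by at least one child, and $j\in I\setminus B$. There are at most $4^g|J|$ such triples. Write $\operatorname{res}(p)=p(j)-\sum_bc^B_{jb}p(b)$.

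Consider the scaled references $y_s^2/\omega_s(j)$, for the children $s$ that use $B$, and $\mathbf e_b/(3\sqrt n)$, for $b\in B$. Each of them satisfies $|\operatorname{res}|\le34g^2\lambda$. For the first kind, use $\operatorname{res}(\mu_s^2)=0$, the entrywise bound $|y_s^2-\mu_s^2|\le2\lambda\omega_s$, and (10). For the second kind, (10) gives $|c^B_{jb}|\le24g\sqrt n$.

For a child $s$ that uses $B$, choose the available scaled references whose restrictions to $B$ have the largest absolute determinant. Let $f_s\ge1$ be the factor by which this maximum grows when $s$ itself becomes available. By Cramer's rule, $p/\omega_s(j)$ is a combination of the chosen scaled references with coefficients at most $f_s$ in absolute value. Since $p$ and $y_s^2$ agree on $B$,
$$|y_s(j)^2-p(j)|=|\operatorname{res}(y_s^2)-\operatorname{res}(p)|=O(g^3\lambda f_s)\,(y_s(j)+\lambda).$$
If $y_s(j)\ge\lambda$, divide by $y_s(j)$. Otherwise take square roots. In both cases the correction is $O(g^3\lambda f_s)$.

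The largest determinant starts at $(3\sqrt n)^{-|B|}$ and never exceeds $(8gn)^{2g}$. Hence $\sum_s\log f_s=O(g\log n)$. All interpolated descriptions together cost
$$O\big(k|J|(g\log k+\log\lambda)+4^g|J|\,g\log n\big),$$
which is $O(k\rho_u(\eta+\log\lambda))$ by (8). ∎

### 5.3 The Compressor

**Theorem 11** *There is a lossless code whose encoder and decoder run in time polynomial in $n$, $k$ and $D$, and which has the following guarantee. For every $n\ge4$, every $\mathbf x\in\Sigma^n$ and every decomposed source $\mathcal T$, on any decomposition tree, its redundancy is at most*
$$\sum_v\frac{|\mathcal S_v|}2\log\Big(1+\frac{n_v}{|\mathcal S_v|}\Big)+O(d\eta).$$

**Proof** If $n\ge k^k$, there are at most $n$ decomposition trees. We send the best one in $O(k\log k)$ bits and use DECO, and the claim follows from Section 2.2. So let $n<k^k$. One flag bit selects the shorter of multi-alphabet CTW and the following code.

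*The code.* Let $C_0(s)$ be minus the logarithm of the zero-order maximum likelihood of the symbols that follow $s$. We compute bottom-up a length $C(u)$ for coding the symbols that follow $u$, given $y_u$. Put $C(u)=\infty$ if $|u|=D$ or if $u$ does not occur. Otherwise $C(u)$ is the least length of the following scheme, over all $r\le k$ and all powers of two $\lambda\le4\sqrt n$.

1. Send $r$, $\lambda$ and the code of Lemma 10.
2. Put $b=k\lceil\log(17\lambda)\rceil$, and send the set $U$ of children with $C_0(s)\le b+C(s)$.
3. For each child outside $U$, correct $\hat y_s$ to $y_s$ with $b$ bits, and recurse at cost $C(s)$.
4. Predict the rows in $U$ as in Section 5.1, with $H=9\lambda\sqrt k$.

The root sketch $y_\epsilon$ is sent by direct descriptions. All side information comes first. The symbols then follow in their original order by arithmetic coding, which adds at most two bits. At most $nD$ contexts are examined, so the running time is polynomial.

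*Adequate values of $\lambda$.* Let $\mathcal S$ be the joint tree of $\mathcal T$. For a leaf $s$ with $m_s$ symbols, put $M_s=m_sz_s$ and $\Delta_s=m_s\,\mathrm{KL}(N_s/m_s\,\|\,z_s)$, in nats. For an internal node, let $M_u$ and $\Delta_u$ be the sums over the leaves below it.

The maximum log-likelihood on $\mathcal S$ exceeds that of $\mathcal T$ by $\Delta_\epsilon$. So CTW has nonpositive redundancy unless $\Delta_\epsilon=O(kd\log n)$, which we now assume.

Squared Hellinger distance is subadditive and is at most the KL divergence. Hence $\|\sqrt{N_s}-\sqrt{M_s}\|^2\le\Delta_s$ at every node $s$. Put $\mu_s=\theta_s\sqrt{M_s}$. Let $\lambda_u\geq1$ be the least power of two that bounds $\|y_s-\mu_s\|_\infty$ at $u$ and at its children. Then $\lambda_u$ is adequate, and $\lambda_u\le\min\{4\sqrt n,\ 2+4\sqrt{\Delta_u}\}$.

We have $\sum_u\Delta_u\le D\Delta_\epsilon$, $\rho_u\le3k$ and $k\sum_u\rho_u\le8d$. Jensen's inequality therefore gives
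$$\sum_uk\rho_u\log\lambda_u=O\Big(d\log\Big(2+\frac{k^2D\Delta_\epsilon}d\Big)\Big)=O(d\log(kD)).\tag{11}$$

*The cost at one node.* At an internal node $u$ of $\mathcal S$ that occurs, take $r=r_u$ and $\lambda=\lambda_u$. Apply Lemma 8 with $z_s$ for the children in $U$ that are leaves of $\mathcal S$. For the other children in $U$, use their empirical distributions, or any distribution if the row is empty. The square roots span at most $r_u$ dimensions, and the fitting conditions hold with $c=\theta_s\sqrt{m_s}$.

By the definition of $U$, a leaf child now contributes at most its log-loss under $\mathcal T$. An internal child contributes $\min\{C_0(s),b+C(s)\}$. Apart from the log-losses of the leaf children and the values $C(s)$ of the internal children that occur, Lemmas 8 and 10 bound $C(u)$ by
$$\sum_{s\text{ child of }u}\ \sum_{v\text{ active at }u}\tfrac12\log(1+n_{v,s})+O\big(k\rho_u(\eta+\log\lambda_u)\big).$$

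*Summation.* The root sketch costs at most $\sum_v\frac12\log(1+n_v)+O(k\log k)$ bits. To see this, play a knockout tournament on $T$ in which the larger count wins. The winner has gap zero, and every other symbol loses at a distinct node above it.

Summing over $u$ and using (11), the redundancy is at most
$$\sum_v\ \sum_{s\text{ a node of }\mathcal S_v}\tfrac12\log(1+n_{v,s})+O(d\eta).$$
By Jensen's inequality, the leaves of the trees $\mathcal S_v$ contribute at most $\bar R$. These trees have fewer than $d/(k-1)$ internal nodes in total. As $n<k^k$, the internal nodes contribute $O(d\log k)$. ∎

The code does not depend on $\mathcal T$. For a given source, the bound may therefore be minimized over all trees on which the source can be rewritten.

## 6. Measuring the Gap

We first check that the coefficient $d/2$ cannot be lowered, even when all the trees are known. This is a finite-sample form of the familiar bound of Rissanen (1984), proved by a standard mixture argument.

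**Theorem 12** *Fix $T$ and the trees $\mathcal S_v$. Every predictor or prefix code has redundancy at least $\frac d2\log n-O(dD\log k)$ on some sequence, with respect to some source with these trees.*

**Proof** Draw each parameter at $v$ independently and uniformly within $1/k^2$ of $|0_v|/|\Sigma_v|$. Every symbol then has conditional probability at least $(1-1/k)^{k-1}/k\ge1/(ek)$. Let $\bar P$ be the resulting mixture, and let $\hat P$ be the maximum likelihood. Since KL divergence is nonnegative, the worst case redundancy is at least $\mathbb E_{\bar P}\log(\hat P/\bar P)$.

The mixture $\bar P$ is at most $k^{2d}$ times a product of $d$ binary add-one probabilities. For $m\ge1$ we have $\binom mj(j/m)^j(1-j/m)^{m-j}\ge1/\sqrt{2m}$ (Cover and Thomas, 2006, Lemma 17.5.1). Hence
$$\log(\hat P/\bar P)\ge\sum_v\ \sum_{s\text{ a leaf of }\mathcal S_v}\tfrac12\log(1+n_{v,s})-O(d\log k).$$

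Split the sequence into blocks of length $D+1$. This shows that $n_{v,s}$ stochastically dominates a binomial variable with $m=\lfloor n/(D+1)\rfloor$ trials and success probability $p=(ek)^{-D-1}$. Thus $\mathbb E[1/(1+n_{v,s})]\le1/((m+1)p)$. Jensen's inequality gives $\mathbb E\log(1+n_{v,s})\ge\log n-O(D\log k)$. ∎

The next result concerns the actual redundancy of the earlier algorithms, so a sharper analysis of them cannot close the gap.

**Theorem 13** *Let $D=1$, let $k$ be even, and let $n=2lk^2$ for an integer $l\ge1$. For every decomposition tree $T$ there are a sequence and a decomposed source with $d=2k-2$ such that DECO with $T$ and multi-alphabet CTW both have redundancy at least $\frac{k^2}{100}\log(n/k^2)$. The same holds for Huffman-DECO with any fixed tie-breaking rule.*

**Proof** Label the leaves of $T$ from left to right with alternating signs $b(\sigma)=\pm1$. Let $\mathbf x$ be an Eulerian circuit in which $\sigma$ follows $s$ exactly $l(2+b(s)b(\sigma))$ times. All symbols are equally frequent whatever the signs are, so the Huffman tree is one fixed tree, which we may take as $T$.

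The first-order maximum likelihood source is $P(\sigma|s)=(2+b(s)b(\sigma))/(2k)$. On a tree whose root separates the two signs, it has $d=2k-2$.

A CTW of depth one assigns at most the larger of two numbers: the zero-order maximum likelihood, and the product of the Krichevsky–Trofimov (KT) probabilities of the $k$ contexts. We bound the loss of each relative to first-order maximum likelihood, in nats.

- The first loses at least $\sum(\sqrt{\text{count}}-\sqrt{\text{expected count}})^2$, summed over contexts and outcomes.
- On $m$ outcomes from an alphabet of even size $q$, KT loses at least $\frac{q-1}2\ln(m/q)$. Indeed, the Stirling bounds $\Gamma(j+\frac12)\le\sqrt{2\pi}(j/e)^j$ and $m!\ge2\sqrt m(m/e)^m$ bound the likelihood ratio below by $2^{1-q/2}\sqrt m\binom{m+q/2-1}{m}$.

The redundancy of DECO is a sum of nonnegative terms, one for each node $v$. At least $k/2$ nodes have a leaf child $\sigma$. At such a node, alternation gives $n_{v,s}\ge4l$ for every $s$. In the $k/2$ contexts with $b(s)=b(\sigma)$, the count of $\sigma$ is $3l$, while its expected count is $n_{v,s}/|\Sigma_v|\le7l/3$. As $(\sqrt3-\sqrt{7/3})^2>1/25$, the node contributes at least
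$$\min\Big\{\frac{kl}{50},\ \frac k2\ln(2l)\Big\}\ge\frac k{50}\ln(2l).$$

For multi-alphabet CTW, the same two estimates give $k^2l/50$ and $\frac{k(k-1)}2\ln(2l)$. ∎

For $n\ge k^3$ these redundancies are $\Omega(k^2\log n)$. On the same sequences, Theorems 7 and 11 give $O(k\log n)$.

## 7. Related Work

The closest work is that of Begleiter and El-Yaniv (2006), who introduced decomposed sources. They also tried a local search over decompositions, without a guarantee. Context tree switching (Veness et al., 2012) enlarges the mixture over contexts, and Kontoyiannis (2022) gives sharp bounds for Bayesian context trees. Neither addresses an unknown decomposition. We know of no published polynomial-time method whose redundancy is bounded as in Theorem 7 or Theorem 11. Table 1 summarizes the comparison.

| Method | Redundancy | Polynomial time |
|---|---|---|
| Multi-alphabet CTW | up to order $kd\log n$ | yes |
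| DECO, fixed or Huffman tree | up to order $kd\log n$ | yes |
| Mixture of DECO over all trees | $\bar R+O(d+k\log k)$ | no |
| Theorem 7 (sequential) | $O(d\log(2+n/d))$ | yes |
| Theorem 11 (two-pass) | $\bar R+O(d\eta)$ | yes |
| Lower bound | $\frac d2\log n-O(dD\log k)$ | |

Table 1: Redundancy with respect to a decomposed source with $d$ parameters and an unknown tree.

The cells of Lemma 1 are a local form of the word classes of Brown et al. (1992). Low-rank distributions and Markov chains have been studied under stochastic sampling by Jain and Orlitsky (2020) and Zhu et al. (2019). Hazan et al. (2012) and Christiano (2014) showed that semidefinite relaxations let an online learner compete with structures that are hard to optimize. Their regret is of order $\sqrt n$ for bounded losses, and Christiano uses a log-determinant regularizer.

Several of our tools are borrowed.

- The form $\psi^\top W^{-1}\psi$ comes from Argyriou et al. (2008), and the relaxation of projections from Warmuth and Kuzmin (2008).
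- Online learning with barriers is due to Abernethy et al. (2008), and Rakhlin and Sridharan (2015) applied it to the log-loss. Choosing a prediction so that a potential cannot rise goes back to Vovk (1990).
- Square roots of probabilities are central to the regret analysis of Jia et al. (2025). The mixture $F$ uses the standard device of Poissonization.
- The maximal-determinant bases are the barycentric spanners of Awerbuch and Kleinberg (2008). Lemma 9 is a rounding argument in the style of Kleinberg and Tardos (2002).

## 8. Concluding Remarks

The DECO guarantee for the best alphabet decomposition can be approached in polynomial time without identifying that decomposition. For compression, the leading coefficient is optimal whenever $D\log k=o(\log n)$. This includes lengths far too short for an exhaustive search over trees to be polynomial. For sequential prediction, we lose an absolute constant factor, and the guarantee extends to all sources of low rank complexity.

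The constants and the degrees of the polynomials are large, and we make no claim about practical performance. Two questions remain open: whether a sequential polynomial-time predictor can attain the bound of Theorem 11, and whether $\eta$ can be reduced to $O(\log k)$.

## Appendix A. On the Running Time of Algorithm 1

Suppose that a round uses a unit vector $\tilde\phi\ge\phi/(1+\xi)$ in place of $\phi$, both to predict and to update, where $0<\xi\le1$. In the proof of Lemma 4, the quantity $2\psi(x)/\phi(x)+8\Gamma_{xx}/\phi(x)^2$ is at most $2$, so it grows by at most $6\xi$. The term $\langle\psi,\phi\rangle$ falls by at most $\xi$, and $f^\top\Gamma f\le5$. Hence $\Phi$ grows by at most $7\xi$. Taking $\xi=1/(12t^2)$ in round $t$ keeps the total growth below $1$.

We next show that the entries of $\phi$ are not too small. Let $\Theta_s$ be the gradient of $G_s$, and let $q=\psi_s^\top W^{-1}\psi_s\ge\|\psi_s\|^2$. Optimality under rescaling of $\psi_s$ gives $\langle\Theta_s,\psi_s\rangle=2\gamma q/(1-q)$. Thus $1/\varepsilon\le1+\|\Theta_s\|$.

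Since $\phi(\sigma)^2\ge8\varepsilon/\beta$, the quantity $\sqrt{1+\|\Theta_s\|}$ grows by $O(\sqrt k)$ per round. The initial gradients are zero in Section 4 and polynomially bounded in Section 5. So all $\|\Theta_s\|$ and all $1/\phi(\sigma)$ stay polynomially bounded. It therefore suffices to find $(W,\psi_s)$ to inverse-polynomial accuracy.

The objective is concave in $O(k^2)$ variables. It is strongly concave in $(W,\psi_s)$ with modulus at least an absolute constant, because $X\preceq2\mathbf I$. The set $\mathcal K$ has polynomial diameter and an efficient separation oracle. It also contains a ball of inverse-polynomial radius on which the objective is polynomially bounded. The ellipsoid method (Grötschel et al., 1988) thus reaches the required accuracy in polynomial time.
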